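# Unique Characterisability of Conjunctive Queries over Linearly Ordered Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Finitely many labelled examples can single out a conjunctive query exactly when it is equivalent to a suitably acyclic one. For temporal data, criteria have been available only within restricted classes, such as path queries. We give a criterion for the class of all conjunctive queries over timestamped facts with the comparisons $<$ and $\le$ (but no successor), mediated by a $\textit{DL-Lite}_{\mathcal H}$ ontology: the pigeonhole principle is the only obstruction. Deciding unique characterisability is $\Pi^p_2$-complete. Acyclicity is no longer the boundary: even without an ontology, characterisable queries have unbounded treewidth modulo equivalence. For ontologies without existential right-hand sides, we also determine which queries become characterisable when examples with finitely many objects may have infinite timelines.

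## 1 Introduction

A user who cannot write a database query can often still say whether an object in a given database ought to be an answer. Unique characterisability measures how much such examples can convey. A query $q$ is *uniquely characterisable* within a class $\mathcal C$ if some finite set of positive and negative examples is consistent with $q$ and with no inequivalent query in $\mathcal C$. Without such a set, a learner asking membership queries (Angluin 1988) can never be sure of having found $q$.

For atemporal conjunctive queries (CQs), the picture is complete. By a theorem of ten Cate and Dalmau (2022), a CQ is characterisable within all CQs iff it is equivalent to one in which every cycle passes through an answer variable. For temporal data, Fortin et al. (2022) and Jung et al. (2024) found criteria within classes of path queries, the latter in the presence of a description logic (DL) ontology. Jung et al. ask what can be achieved for branching queries and for temporal operators inside DL constructors, and whether infinite examples overcome their negative results.

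We answer these questions for the class TCQ of all CQs over timestamped facts with order comparisons. These queries may branch, look into the past, and follow several objects through time. Our results are as follows.

**The criterion.** A *pigeonhole weakening* of $q$ consists of many copies of $q$, wired together so that a match in a small instance must contain a match of $q$. Call $q$ *stable* if each of its finitely many wirings entails $q$ once there are enough copies. Stability is easily seen to be necessary for characterisability. Our main theorem says that, for satisfiable queries and $\textit{DL-Lite}_{\mathcal H}$ ontologies, it is also sufficient once joins on time variables are written with $\le$.

Applied to other presentations of $q$, the same test governs two further settings. One is characterisability among queries without $\le$. The other is characterisability by examples with infinite timelines and finitely many objects, where necessity is proved for ontologies without existential right-hand sides.

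**Complexity.** Characterisability is $\Pi^p_2$-complete, whereas the atemporal criterion can be checked in NP. Characterisations can be computed. This gives a learner that is never wrong and halts on every satisfiable target on which any such learner can halt.

**Cycles.** Linear time breaks the link with acyclicity, even without an ontology. The query
$$A(y,s)\wedge B(y,s')\wedge C(z,t)\wedge D(z,t')\wedge s<t\wedge s'<t' \tag{1}$$
is not characterisable, but it becomes so when the atoms $s<t'$ and $s'<t$ are added. We identify the harmful cycles for $\le$-free queries without self-joins in which every time variable stamps some atom. With self-joins, characterisable queries have unbounded treewidth modulo equivalence.

These results do not subsume those of Jung et al. Their smaller query classes allow the next-time and until operators and often admit polynomial bounds. We claim no polynomial bounds, and Remark 2 explains why successor is excluded. Proofs not given in the main text are in the appendix.

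## 2 Related Work

The atemporal criterion rests on the theory of finite homomorphism dualities (Nešetřil and Tardif 2000; Foniok, Nešetřil, and Tardif 2008), which Alexe et al. (2011) connected to data examples. Ontologies and constraints were added by Funk, Jung, and Lutz (2022) and by ten Cate, Dalmau, and Opršal (2023). We borrow two ideas from this line of work. Forests have duals built from the subtrees that hold at an element, and negative examples are products of duals with a positive example. Our weakenings take the place of the high-girth constructions used there.

The pigeonhole principle appears in the proof by Fortin et al. (2022) that "now or later, $A$ and $B$" is not characterisable. For propositional temporal logic, ten Cate et al. (2026) classify the sets of operators whose fragments admit finite characterisations. They also characterise the monotone formulas with eventuality operators by transfinite words. Our periodic examples are relational versions of these words. Ryzhikov, Wolter, and Zakharyaschev (2026) study the converse task of fitting path queries to given examples.

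Čertík and Nešetřil (2023) determine the singleton dualities of ordered graphs by a packing and covering argument for intervals. We need the corresponding theorem for unions of intervals (Kaiser 1997; Alon 1998). Testing containment on linearisations goes back to Klug (1988), and encoding universal quantifiers by linearisations to van der Meyden (1997). Our use of Ramsey's theorem to obtain a finite test is in the spirit of Bodirsky, Pinsker, and Tsankov (2013).

## 3 Temporal Data, Ontologies and Queries

A *temporal structure* $\mathcal I$ consists of:

- a set of objects with a distinguished object $a$;
- a finite linear order of time points with least element $0$;
- a set of facts $A(b,\ell)$ and $P(b,c,\ell)$, for objects $b,c$ and time points $\ell$.

The facts at $\ell$ form the *snapshot* at $\ell$. A *data instance* is a finite temporal structure. *Homomorphisms* preserve $a$, $0$, facts, $<$ and $\le$.

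An *ontology* $\mathcal O$ is always a $\textit{DL-Lite}_{\mathcal H}$ ontology (Calvanese et al. 2007). It is a finite set of *positive axioms* $B\sqsubseteq B'$ and $S\sqsubseteq S'$ and *disjointness axioms* $B\sqcap B'\sqsubseteq\bot$. Here $S,S'$ are role names or their inverses, and $B,B'$ are concept names or of the form $\exists S$. A structure is a *model* of $\mathcal O$ if all of its snapshots are.

A *temporal conjunctive query* $q(x)$ is a finite conjunction of *relational atoms* $A(y,t)$, $P(y,z,t)$ and *order atoms* $s<t$, $s\le t$. Object terms are $x$ and object variables. Time terms are $0$ and time variables. We reserve the word *variable* for the terms other than $x$ and $0$, all of which are existentially quantified. Variables occurring in no atom are allowed. Throughout, $n\ge2$ bounds the numbers of atoms and variables of $q$.

A *match* of $q$ in $\mathcal I$ is a satisfying assignment with $x\mapsto a$. We write $q\to\mathcal I$ if there is one, and call $\mathcal I$ *$q$-free* otherwise. We write $\mathcal O,\mathcal D\models q$ if $q$ has a match in every model of $\mathcal O$ that extends $\mathcal D$ and has the same timeline. We write $p\models_{\mathcal O}q$ if every model with a match of $p$ has a match of $q$; this is the usual containment over all data instances. Mutual containment is denoted $\equiv_{\mathcal O}$. A query is *satisfiable* wrt $\mathcal O$ if it has a match in some model.

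We call a query

- *strict* if it does not use $\le$;
- *loose* if every time variable occurs in at most one relational atom;
- *tight* if its order atoms form no directed cycle on its variables.

The strict queries form the class $\mathrm{TCQ}^<$. Every query has a loose equivalent: replace the time variable $t$ of each relational atom by a fresh $t'$ and add $t\le t'\wedge t'\le t$. Every satisfiable query has a tight equivalent: contract the directed cycles and delete the atoms $t\le t$. Satisfiable strict queries are tight.

A *linearisation* of $p$ is a data instance obtained as follows. Choose a total preorder of the time terms that satisfies the order atoms and has $0$ as a least element. Identify equivalent terms, and read the relational atoms as facts, with $x$ as $a$.

**Lemma 1.** *(i) $p\models_{\mathcal O}q$ iff $\mathcal O,\mathcal L\models q$ for every linearisation $\mathcal L$ of $p$.*

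*(ii) If $\mathcal O,\mathcal D\not\models q$, then a finite model witnesses this. Every satisfiable query has a match in a finite model.*

## 4 Unique Characterisability

An *example set* is a pair $(E^+,E^-)$ of finite sets of data instances. A query $q$ *fits* it wrt $\mathcal O$ if $\mathcal O,\mathcal D\models q$ holds for all $\mathcal D\in E^+$ and for no $\mathcal D\in E^-$. The set *uniquely characterises* $q$ within $\mathcal C$ if $q$ fits it and every fitting $p\in\mathcal C$ satisfies $p\equiv_{\mathcal O}q$.

We also consider *transfinite examples*. These have finitely many objects and predicates, but the timeline may be any linear order with a least element. Such an example is *periodic* if its sequence of snapshots is a finite concatenation of finite words and $\omega$-powers of finite words. Examples are finite unless we say otherwise.

A *labelling* $\pi$ of $q$ selects a set $V$ of variables and labels each occurrence of a variable from $V$ with $0$ or $1$. For $N\ge2$, the *pigeonhole weakening* $q^\pi_N$ has the variables
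$$v_i\quad(v\in V,\ 1\le i\le N),\qquad v_{ij}\quad(v\notin V,\ 1\le i<j\le N).$$
For every atom $\alpha$ of $q$ and all $i<j$, it has an atom $\alpha_{ij}$, obtained from $\alpha$ by replacing

- each variable $v\notin V$ by $v_{ij}$;
- each occurrence of $v\in V$ by $v_i$ if its label is $0$, and by $v_j$ if its label is $1$.

Erasing indices shows that $q$ entails $q^\pi_N$. Also, $q^\pi_{N+1}$ entails $q^\pi_N$. We call $q$ **stable** wrt $\mathcal O$ if for every labelling $\pi$ there is an $N$ with $q^\pi_N\models_{\mathcal O}q$. As there are finitely many labellings, one $N$ then works for all.

**Example 1.** (i) Let $q=A(y,s)\wedge B(y,t)\wedge s<t$. Put all variables in $V$, and give label $1$ only to the occurrence of $t$ in $s<t$. Then $q^\pi_N$ consists of $A(y_i,s_i)$, $B(y_i,t_i)$ and $s_i<t_j$, for $i<j$. It has a match in the $q$-free instance $\{A(b_i,i),B(b_i,i)\mid i\le N\}$. So $q$ is not stable wrt $\emptyset$.

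(ii) The query $A(x,t)\wedge B(x,t)$ is stable, by Corollary 1 below. Its loose equivalent $A(x,s)\wedge B(x,t)\wedge s\le t\wedge t\le s$ is not stable wrt $\emptyset$. Indeed, the weakening with $s_i\le t_i$ and $t_i\le s_j$ has a match in a long alternating sequence of $A$ and $B$. This is the example of Fortin et al. (2022).

**Lemma 2.** *(i) Let $\mathcal I$ be a structure with $k$ elements, in which $<$ and $\le$ may be arbitrary relations. If $N>k^n$ and $q^\pi_N\to\mathcal I$, then $q\to\mathcal I$.*

*(ii) Let $\mathcal C$ be $\mathrm{TCQ}$ or $\mathrm{TCQ}^<$. If $q\in\mathcal C$ is uniquely characterisable wrt $\mathcal O$ within $\mathcal C$, then $q$ is stable wrt $\mathcal O$.*

*Proof.* (i) For some $i<j$, the match agrees on $v_i$ and $v_j$ for all $v\in V$. The atoms $\alpha_{ij}$ then give a match of $q$.

(ii) By Lemma 1(ii), each negative example extends to a finite $q$-free model. By (i), these models are $q^\pi_N$-free for large $N$. So $q^\pi_N\in\mathcal C$ fits the examples and is equivalent to $q$. ∎

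Our main result is the converse.

**Theorem 1.** *Let $\mathcal O$ be a $\textit{DL-Lite}_{\mathcal H}$ ontology and $q\in\mathrm{TCQ}$ satisfiable wrt $\mathcal O$. The following hold wrt $\mathcal O$.*

*(i) If $q$ is strict, then $q$ is uniquely characterisable within $\mathrm{TCQ}^<$ iff $q$ is stable.*

*(ii) If $q$ is loose, then $q$ is uniquely characterisable within $\mathrm{TCQ}$ iff $q$ is stable.*

*(iii) Let $q$ be tight. If $q$ is stable, then it is uniquely characterisable within $\mathrm{TCQ}$ by periodic examples. Conversely, if $\mathcal O$ has no axiom $B\sqsubseteq\exists S$ and $q$ is uniquely characterisable within $\mathrm{TCQ}$ by transfinite examples, then $q$ is stable.*

Loose and tight equivalents always exist, so (ii) and (iii) cover all satisfiable queries. For instance, infinite timelines repair Example 1(ii) but not Example 1(i).

The *incidence graph* of a query is the bipartite multigraph on its atoms and variables with one edge per occurrence. The terms $x$ and $0$ are not vertices.

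**Corollary 1.** *A query whose incidence graph is a forest is stable wrt every ontology.*

*Proof.* Fix $\pi$ and allow rational indices. Given a copy of a variable $v$ and an occurrence of $v$ in an atom $\alpha$, there are $i<j$ such that $\alpha_{ij}$ has that copy in that position. So each tree can be mapped to the weakening from the root outwards. Only finitely many indices are used. ∎

Thus branching queries with temporal operators inside DL constructors, such as $\exists P.(\Diamond A\wedge\Diamond B\wedge\exists P^-.\Diamond C)$, can be characterisable within the whole of TCQ.

To prove Theorem 1, we describe all $q$-free models by finitely many structures in which most of the order has been forgotten. A *frame* is a finite sequence of *slots*, each *sharp* or *blurred*, the first being sharp. A *template* over a frame is defined like a temporal structure, except that its finitely many time points are assigned to slots instead of being linearly ordered. Each sharp slot has exactly one point, and the first slot contains $0$. We let

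- $s\le t$ hold if the slot of $s$ is not after the slot of $t$;
- $s<t$ hold if $s\le t$, unless $s$ and $t$ are the same sharp point.

So all comparisons hold inside a blurred slot. A template is *collapsed* if no slot has two points. An *$\mathcal O$-template* satisfies the positive axioms at all points and the disjointness axioms at the sharp points.

Let $\sigma$ be the signature of $q$ and $\mathcal O$. A *dual* of $q$ is a finite set of finite $q$-free $\mathcal O$-templates such that every $q$-free $\sigma$-model of $\mathcal O$ maps homomorphically to one of them. Duals play the role of the split-partners of Jung et al. (2024).

**Theorem 2.** *Let $q$ be satisfiable wrt $\mathcal O$.*

*(i) If $q$ is tight or loose, then $q$ is stable iff it has a dual.*

*(ii) Suppose $q$ has a dual. Then $q$ is uniquely characterisable within $\mathrm{TCQ}$ by periodic examples. Finite examples suffice within $\mathrm{TCQ}^<$ if $q$ is strict, and within $\mathrm{TCQ}$ if the dual consists of collapsed templates.*

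The construction of a dual has three steps. First, an assignment that satisfies the relational atoms of $q$ in a $q$-free model violates some order atoms, and so determines a union of time intervals. Many disjoint such unions would give a match of a weakening. Hence boundedly many points pierce them all, and the rest of the timeline can be blurred. Second, over a fixed frame, stability forces the minimal templates entailing $q$ to be acyclic apart from $a$ and the sharp points. Third, this acyclicity allows the blurred model to be folded to bounded size.

**Remark 1.** Jung et al. pad instances with empty snapshots to obtain the timeline $\mathbb N$. Call a query *trimmed* if every time variable has a directed path of order atoms, possibly empty, to $0$ or to a variable of a relational atom. Over $\mathbb N$, deleting the other time variables from a satisfiable query gives an equivalent trimmed query. On trimmed queries, the two semantics agree. So Theorem 1(i) and (ii) hold over $\mathbb N$ for trimmed $q$. For necessity, extend $q^\pi_N$ to a trimmed part of a larger weakening, using rational indices as in Corollary 1.

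**Remark 2.** Over $\mathbb N$, adding successor atoms to TCQ makes $t<\ell$ expressible for every number $\ell$. Any finite example set that $q$ fits is then also fitted by $q$ with all time variables bounded by a large $\ell$. So only queries confined to a fixed initial segment could be characterisable, which excludes even "eventually $A$".

## 5 Deciding Unique Characterisability

Stability refers to all $N$. By Ramsey's theorem, however, if no $q^\pi_N$ entails $q$, then there are counterexamples whose timelines follow one uniform pattern. Such a pattern has polynomial size and can be tested with $N=4n$.

**Theorem 3.** *Given a $\textit{DL-Lite}_{\mathcal H}$ ontology $\mathcal O$ and a query $q$ satisfiable wrt $\mathcal O$, each of the following is $\Pi^p_2$-complete to decide:*

- *whether $q$ is stable;*
- *whether $q$ is uniquely characterisable within $\mathrm{TCQ}$;*
- *for strict $q$, whether $q$ is uniquely characterisable within $\mathrm{TCQ}^<$.*

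*Hardness holds for $\mathcal O=\emptyset$. The characterisations in Theorem 1 can be computed from $\mathcal O$ and $q$.*

## 6 Characterisable Queries with Cycles

In this section, $\mathcal O=\emptyset$. Call a satisfiable strict query *simple* if no predicate occurs in it twice and every time variable occurs in a relational atom. Its *relational graph* is the incidence graph of its relational atoms. The connected components of this graph are its *pieces*.

A *tour* is a non-empty cyclic sequence of order atoms between variables. Each atom $s<t$ is traversed either forwards, from $s$ to $t$, or backwards, and must end in the piece where the next one begins. Consider the digraph on the time variables with an arc $s\to t$ for every atom $s<t$, and also the arc $t\to s$ if that atom is on the tour. Its strongly connected components are the *zones* of the tour. The tour is *coherent* if no zone contains both a forward and a backward atom of the tour.

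**Theorem 4.** *Wrt the empty ontology, a simple query is uniquely characterisable within $\mathrm{TCQ}^<$ iff its relational graph is a forest and it has no coherent tour. It is uniquely characterisable within $\mathrm{TCQ}$ iff, in addition, it is loose.*

**Example 2.** In (1), traverse $s<t$ forwards and $s'<t'$ backwards. The zones are $\{s,t\}$ and $\{s',t'\}$, so this tour is coherent. After adding $s<t'$ and $s'<t$, every tour still has a forward and a backward atom, but any two of its atoms lie in the same zone. The extended query is therefore characterisable within TCQ.

The class of competing queries matters. The path query $\Diamond\exists P.A$, that is, $0<t\wedge P(x,y,t)\wedge A(y,t)$, has a relational cycle. It is characterisable within the path queries of Jung et al., but not within TCQ.

With self-joins, no bound on cyclicity remains. The *treewidth* of a query is that of the graph joining variables that share an atom.

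**Theorem 5.** *For every $k\ge1$, there is a strict query over two concept names that is uniquely characterisable wrt $\emptyset$ within $\mathrm{TCQ}$ and is not equivalent to any query in $\mathrm{TCQ}$ of treewidth less than $k$.*

## 7 Exact Learnability

A learner is given $\mathcal O$ and may ask whether $\mathcal O,\mathcal D\models q_T$, for data instances $\mathcal D$ and an unknown target $q_T\in\mathrm{TCQ}$. It is told nothing about the shape or size of $q_T$. It is *sound* if, whenever it halts, it returns a query equivalent to $q_T$.

**Theorem 6.** *For $\textit{DL-Lite}_{\mathcal H}$ ontologies, there is a sound learner that halts on every satisfiable target with a stable loose equivalent. No sound learner halts on any other satisfiable target.*

*Proof.* We use the enumeration argument of Jung et al. (2024). By Theorem 3, we can enumerate the satisfiable, loose, stable queries together with their characterisations within TCQ. Return the first query whose examples the oracle labels as expected. Conversely, the examples used in a halting run of a sound learner characterise the target, so Theorem 1(ii) applies. ∎

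## 8 Outlook

Three questions remain open.

1. Which stable queries have polynomial characterisations? Branching propositional queries already show that not all do (Fortin et al. 2022).
2. What is the criterion for more expressive ontologies? Stability alone does not suffice. Under $C\equiv A\sqcap B$, the stable query $C(y,t)$ is equivalent to the unstable query $A(y,t)\wedge B(y,t)$.
3. What can be characterised by finitely presented examples with infinitely many objects?

## A Proofs for Section 3

For each predicate, take one fact with that predicate and distinct arguments, and chase it with the positive axioms. Call the possibly infinite result the *generic chase* of the predicate. For a structure or template $\mathcal I$, obtain $\mathrm{ch}(\mathcal I)$ by gluing a fresh copy of the appropriate generic chase to each fact $f$, along the arguments of $f$. We call this the *copy at $f$*, and its new objects *anonymous*.

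The premise of a positive axiom is one atom with distinct variables. This gives the following standard properties.

- **(c1)** $\mathrm{ch}(\mathcal I)$ has the same time points as $\mathcal I$ and satisfies the positive axioms. Identifying objects or time points preserves these axioms.
- **(c2)** A homomorphism from $\mathcal I$ to a structure or template satisfying the positive axioms extends to $\mathrm{ch}(\mathcal I)$.
- **(c3)** A match of $q$ in $\mathrm{ch}(\mathcal I)$ needs only the copies at $n$ or fewer facts and at most $n$ further time points. A violation of a disjointness axiom needs the copies at no more than two facts.

In particular, $\mathcal O,\mathcal D\not\models q$ iff $\mathrm{ch}(\mathcal D)$ is a $q$-free model of $\mathcal O$.

**Proof of Lemma 1.** (i) The forward direction holds because $p\to\mathcal L$. Conversely, a match of $p$ in a model $\mathcal I$ induces a linearisation $\mathcal L$ and a homomorphism $\mathcal L\to\mathcal I$. By (c2), $\mathrm{ch}(\mathcal L)\to\mathcal I$, so $\mathrm{ch}(\mathcal L)$ is a model. Hence $q\to\mathrm{ch}(\mathcal L)\to\mathcal I$.

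(ii) Rosati (2011) proves that a union of CQs which fails in some model of a finite database and a set of inclusion dependencies also fails in a finite one. Take a copy of the signature and of the positive axioms for each time point. Apply Rosati's theorem to the union of the disjointness violations and all instantiations of the time variables of $q$ that satisfy its order atoms. For the second claim, take the image of a match as the database, and use the violations alone. ∎

## B Proofs for Section 4

Fix $\mathcal O$, a satisfiable $q$, and a finite $\sigma$-model $\mathcal M$ with $q\to\mathcal M$. All templates are in the signature $\sigma$.

### B.1 From templates to models

Let $\mathcal U$ be an $\mathcal O$-template. For time points $m$ of $\mathcal M$ and $u$ of $\mathcal U$, let $[m,u]$ be $u$ if $u$ is sharp, and the pair $(m,u)$ otherwise. Define $\mathcal M\otimes\mathcal U$ as follows.

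- Its objects are the pairs of objects of $\mathcal M$ and $\mathcal U$, with $(a,a)$ distinguished.
- Its time points are the $[m,u]$, ordered by the slot of $u$, then by $m$, then by a fixed linear order on the points of $\mathcal U$.
- A fact of $\mathcal M$ at $m$ and a fact of $\mathcal U$ at $u$ with the same predicate give a fact on the paired objects at $[m,u]$.

Obtain $\mathcal M\otimes^\omega\mathcal U$ by repeating, $\omega$ times, the sequence of snapshots belonging to each blurred slot. If $\mathcal U$ is finite, these two structures are a data instance and a periodic example, respectively.

**Lemma 3.** *Both structures satisfy $\mathcal O$ and map homomorphically to $\mathcal U$. Suppose $p\to\mathcal M$ and $p\to\mathcal U$.*

*(a) If $p$ is strict or $\mathcal U$ is collapsed, then $p\to\mathcal M\otimes\mathcal U$.*

*(b) If $p$ is tight, then $p\to\mathcal M\otimes^\omega\mathcal U$.*

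*Proof.* The positive axioms hold because their witnesses in $\mathcal M$ and $\mathcal U$ can be paired. The snapshot at a sharp point $u$ projects to that of $\mathcal U$ at $u$, and the snapshot at $(m,u)$ projects to that of $\mathcal M$ at $m$. So the disjointness axioms hold. The projection to $\mathcal U$ preserves $<$ and $\le$, because two distinct points can share only a blurred slot.

Pair the two matches of $p$. This satisfies the relational atoms and all order atoms, except possibly those with both ends in one blurred slot. If such an atom is strict, it holds because of its $\mathcal M$-coordinates. If $\mathcal U$ is collapsed, the same is true of non-strict atoms. This proves (a).

For (b), list the time variables in a topological order of the order atoms. If the $i$th variable lies in a blurred slot, move it to the $i$th repetition. ∎

The *collapse* of $\mathcal U$ identifies all points in each blurred slot. By (c1), it is again an $\mathcal O$-template, and $\mathcal U$ maps to it.

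**Lemma 4.** *Let $\mathcal U$ be a $q$-free $\mathcal O$-template.*

*(a) If $q$ is loose, then the collapse of $\mathcal U$ is $q$-free.*

*(b) If $q$ is tight or loose and $q^\pi_N\to\mathcal U$, then $q^\pi_N\not\models_{\mathcal O}q$.*

*Proof.* (a) Each fact of the collapse comes from a fact of $\mathcal U$ with the same objects and slot. Since $q$ is loose, a match in the collapse can be lifted atom by atom. The truth of order atoms depends only on slots.

(b) We have $q^\pi_N\to\mathcal M$. If $q$ is loose, apply Lemma 3(a) to the collapse of $\mathcal U$. If $q$ is tight, then so is $q^\pi_N$. Apply Lemma 3(b), and keep only $0$ and the time points used by the match. In both cases, we get a $q$-free model with a match of $q^\pi_N$. ∎

### B.2 Boundedly many sharp points

Let $\mathcal I$ be a model and $Z$ a set of its time points with $0\in Z$. The $\mathcal O$-template $\mathcal I[Z]$ has the same elements and facts as $\mathcal I$. Its sharp points are those in $Z$, and its blurred slots are the maximal intervals outside $Z$. The identity is a homomorphism $\mathcal I\to\mathcal I[Z]$.

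An *order labelling* is a labelling in which $V$ contains all variables and all occurrences in relational atoms have label $0$.

We use the following theorem (Alon 1998). *If a finite family of non-empty sets, each a union of at most $d$ closed intervals of the line, has no $r+1$ pairwise disjoint members, then some set of at most $2d^2r$ points meets every member.* If the endpoints are integers, the points can be rounded down to integers.

**Lemma 5.** *Suppose $q^\pi_N\models_{\mathcal O}q$ for all order labellings $\pi$, and let $r=2^nN^{2^n}$. Then every $q$-free model $\mathcal I$ has a set $Z$ of at most $1+2n^2r$ time points such that $\mathcal I[Z]$ is $q$-free.*

*Proof.* Identify the timeline with an initial segment of $\mathbb N$. A *near-match* is an assignment $h$ in $\mathcal I$ that satisfies the relational atoms of $q$. If $h$ violates an order atom $e$ of the form $s<t$ or $s\le t$, then $h(t)\le h(s)$, and we put $J_e(h)=[h(t),h(s)]$. Let $J(h)$ be the union of these intervals. It is non-empty because $\mathcal I$ is $q$-free.

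A violated atom $e$ becomes true in $\mathcal I[Z]$ iff $J_e(h)\cap Z=\emptyset$. Hence $\mathcal I[Z]$ is $q$-free iff $Z$ meets every $J(h)$. We put $0$ in $Z$. By Alon's theorem, it remains to show that there are no $r$ pairwise disjoint sets $J(h)$ avoiding $0$.

Suppose there are. Then $N^{2^n}$ of the corresponding near-matches violate the same set $X$ of atoms. Both ends of each atom in $X$ are variables, since the intervals avoid $0$. List these near-matches in any order. For each $e\in X$, their intervals $J_e$ are disjoint and hence linearly ordered. By the Erdős–Szekeres theorem, a sequence of $k^2$ distinct elements of a linear order has a monotone subsequence of length $k$. Applying it once for each $e\in X$, we obtain $h_1,\dots,h_N$ such that every sequence $J_e(h_1),\dots,J_e(h_N)$ is increasing or decreasing.

Let $e\in X$ have left end $s$ and right end $t$.

- If its sequence increases, then $h_i(s)<h_j(t)$ for $i<j$. In $e$, label $s$ with $0$ and $t$ with $1$.
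- If its sequence decreases, then $h_j(s)<h_i(t)$ for $i<j$. In $e$, label $s$ with $1$ and $t$ with $0$.

Label all other occurrences with $0$. For this order labelling $\pi$, the map $v_i\mapsto h_i(v)$ is a match of $q^\pi_N$ in $\mathcal I$. So $q\to\mathcal I$, a contradiction. ∎

### B.3 Minimal templates are acyclic

Fix a frame $F$. In B.3 and B.4, templates are over $F$, and homomorphisms between them must preserve slots. The *free* elements of a template are its blurred points and its objects other than $a$. Subtemplates always retain the non-free elements. The incidence graph of a template joins each fact to its free elements, with one edge per argument position. The template is *acyclic* if this multigraph is a forest.

Let $\mathfrak M_F$ be the class of finite templates $\mathcal T$ such that $\mathrm{ch}(\mathcal T)$ is an $\mathcal O$-template with a match of $q$. Call $\mathcal T$ *small* if it has at most $n$ facts and $4n$ free elements. Call $\mathcal T\in\mathfrak M_F$ *minimal* if

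- it is small;
- all its endomorphisms are automorphisms;
- $\mathcal T'\to\mathcal T$ implies $\mathcal T\to\mathcal T'$, for all $\mathcal T'\in\mathfrak M_F$.

By (c3), every member of $\mathfrak M_F$ has a small subtemplate in $\mathfrak M_F$. There are finitely many small templates up to isomorphism. Hence every member of $\mathfrak M_F$ receives a homomorphism from a minimal one: among the small members mapping to it, choose one that is minimal in the homomorphism preorder, and take its core.

**Lemma 6.** *If $q$ is stable, and tight or loose, then every minimal $\mathcal T\in\mathfrak M_F$ is acyclic.*

*Proof.* Suppose the edge given by position $k$ of a fact $f$ lies on a cycle. Let $u$ be the element in that position, and let $N\ge2$.

Define a template $\mathcal T_N$ whose free elements are $u_1,\dots,u_N$ and $w_{ij}$, for free $w\ne u$ and $i<j$. Copies of a time point inherit its slot. For each fact $g$ of $\mathcal T$ and all $i<j$, include the fact $g_{ij}$ obtained by replacing

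- each free $w\ne u$ by $w_{ij}$;
- the occurrence of $u$ in position $k$ of $f$ by $u_j$;
- every other occurrence of $u$ by $u_i$.

Erasing indices is a homomorphism $\rho\colon\mathcal T_N\to\mathcal T$. By (c2), $\mathrm{ch}(\mathcal T_N)\to\mathrm{ch}(\mathcal T)$, so $\mathrm{ch}(\mathcal T_N)$ is an $\mathcal O$-template.

*Claim 1. $\mathrm{ch}(\mathcal T_N)$ is $q$-free.*

Otherwise $\mathcal T_N\in\mathfrak M_F$, and minimality gives $\tau\colon\mathcal T\to\mathcal T_N$. Since $\rho\tau$ is an automorphism, we may assume that it is the identity. Then $\tau$ sends each fact $g$ to some $g_{ij}$. Two facts sharing a free element other than $u$ receive the same pair $(i,j)$, so all facts on the cycle do. The two edges of the cycle at $u$ now give $\tau(u)=u_j$ and $\tau(u)=u_i$, a contradiction.

*Claim 2. There is a labelling $\pi$, independent of $N$, with $q^\pi_N\to\mathrm{ch}(\mathcal T_N)$.*

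Take a match $h$ of $q$ in $\mathrm{ch}(\mathcal T)$, and let $V=h^{-1}(u)$. For each relational atom $\alpha$, choose a fact $g$ of $\mathcal T$ and a fact $\beta$ of its generic chase whose image in the copy at $g$ is $h(\alpha)$. Through $\beta$, each occurrence in $\alpha$ of a variable from $V$ corresponds to one argument position of $g$. Label the occurrence with $1$ if $g=f$ and this position is $k$. Label all other occurrences, including those in order atoms, with $0$.

Send $v_i$ to $u_i$. Send $v_{ij}$ to

- $h(v)$, if this is a non-free element of $\mathcal T$;
- $w_{ij}$, if $h(v)$ is a free element $w$ of $\mathcal T$;
- the object corresponding to $h(v)$ in the copy at $g_{ij}$, if $h(v)$ is anonymous in the copy at $g$.

Then $\alpha_{ij}$ goes to the image of $\beta$ in the copy at $g_{ij}$. The order atoms hold because slots are unchanged. This proves Claim 2.

By the two claims and Lemma 4(b), $q^\pi_N\not\models_{\mathcal O}q$ for all $N$. This contradicts stability. ∎

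### B.4 Folding

The next lemma adapts the usual construction of duals of forests.

**Lemma 7.** *Let $\mathfrak T$ be a finite set of finite acyclic templates. Every $\mathcal O$-template $\mathcal U$ maps to an $\mathcal O$-template $\mathcal U'$ such that $\mathcal T\to\mathcal U'$ implies $\mathcal T\to\mathcal U$, for all $\mathcal T\in\mathfrak T$. The size of $\mathcal U'$ is bounded by a computable function of $F$, $\sigma$ and the size of $\mathfrak T$.*

*Proof.* A *branch* is a pair $(\mathcal B,w)$, where $\mathcal B$ is a subtemplate of a member of $\mathfrak T$ whose incidence graph is a tree containing the free element $w$. It *holds at* $u$ if some homomorphism $\mathcal B\to\mathcal U$ sends $w$ to $u$. Identify two free elements of $\mathcal U$ if the same branches hold at them and either

- they are time points in the same slot, or
- they are objects satisfying the same concepts $A$ and $\exists S$ at every sharp point.

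The quotient $\mathcal U'$ has bounded size. It satisfies the positive axioms by (c1), and the disjointness axioms at sharp points by the second condition.

We show that if $g\colon\mathcal B\to\mathcal U'$, then $(\mathcal B,w)$ holds at every element of the class $g(w)$. The proof is by induction on the number of facts of $\mathcal B$. The case of no facts is trivial. If $w$ lies in several facts, split $\mathcal B$ at $w$ into smaller branches and combine their homomorphisms.

Suppose $w$ lies in exactly one fact $f$. Choose a fact $f'$ of $\mathcal U$ whose image is $g(f)$. The free arguments of $f$ are distinct, and $f'$ agrees with $f$ on the non-free ones. By induction, the branches hanging at the other free arguments of $f$ hold at the corresponding arguments of $f'$. So $(\mathcal B,w)$ holds at the argument of $f'$ corresponding to $w$, and therefore throughout its class.

Finally, suppose $\mathcal T\to\mathcal U'$, and apply this to each component of $\mathcal T$. A fact without free elements holds in $\mathcal U'$ only if it holds in $\mathcal U$. ∎

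### B.5 Proofs of the theorems

**Proof of Theorem 2.** (i) Suppose $q$ has a dual. By Lemma 2(i), its members are $q^\pi_N$-free for large $N$. Hence so are all $q$-free models, and $q$ is stable.

Conversely, let $q$ be stable and $\mathcal I$ a $q$-free $\sigma$-model. By Lemma 5, $\mathcal I$ maps to a $q$-free $\mathcal O$-template $\mathcal U=\mathcal I[Z]$ over a frame $F$ of bounded length. By Lemma 6, we can apply Lemma 7 to the minimal members of $\mathfrak M_F$. This gives $\mathcal U'$ of bounded size with $\mathcal I\to\mathcal U'$.

Suppose $q\to\mathcal U'$. Since $\mathrm{ch}(\mathcal U')\to\mathcal U'$ by (c2), we have $\mathcal U'\in\mathfrak M_F$. So some minimal $\mathcal T$ maps to $\mathcal U'$, and hence to $\mathcal U$. Then $q\to\mathrm{ch}(\mathcal T)\to\mathcal U$, a contradiction. Thus the $q$-free $\mathcal O$-templates within these bounds form a dual.

(ii) Let $E^+$ consist of the linearisations of $q$. Let $E^-$ consist of the structures $\mathcal M\otimes\mathcal T$, or $\mathcal M\otimes^\omega\mathcal T$ in the periodic case, for $\mathcal T$ in the dual. By Lemma 3, these satisfy $\mathcal O$ and are $q$-free. So $q$ fits.

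Suppose $p$ belongs to the class in question and fits. By Lemma 1(i), $q\models_{\mathcal O}p$. So $p\to\mathcal M$, and $p$ is satisfiable and uses only symbols from $\sigma$. In the periodic case, we may therefore take $p$ to be tight. If $p\not\models_{\mathcal O}q$, then $p$ has a match in a $q$-free $\sigma$-model, and hence in a member of the dual. By Lemma 3, it has a match in a negative example, a contradiction. ∎

**Proof of Theorem 1.** Sufficiency of stability follows from Theorem 2. In (ii), we first collapse the dual using Lemma 4(a). Necessity in (i) and (ii) is Lemma 2(ii).

For necessity in (iii), let $\mathcal D$ be a negative transfinite example. By the assumption on $\mathcal O$, the $q$-free model $\mathrm{ch}(\mathcal D)$ has finitely many objects, and so finitely many distinct snapshots. Let $W$ be the set of finite words of snapshots that occur, in order, at points after $0$. It is closed under subsequences, and any two of its words are subsequences of a third.

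Every subsequence-closed language over a finite alphabet is a finite union of products of factors $\{\gamma,\varepsilon\}$ and $\Gamma^*$, where $\gamma$ is a letter and $\Gamma$ a set of letters (Abdulla et al. 2004). The second property of $W$ implies that it equals one such product.

Form a finite template $\mathcal T$ that starts with the snapshot at $0$. For each factor $\{\gamma,\varepsilon\}$, add a sharp point with snapshot $\gamma$. For each factor $\Gamma^*$, add a blurred slot with one point for each snapshot in $\Gamma$.

A match of $q^\pi_N$ in $\mathrm{ch}(\mathcal D)$ uses a word of $W$, and so gives a match in $\mathcal T$. For large $N$, Lemma 2(i) then gives $q\to\mathcal T$. As $q$ is tight, we can spread out the variables in each blurred slot in a topological order. This gives a match using a word of $W$, so $q\to\mathrm{ch}(\mathcal D)$, which is impossible.

Hence $q^\pi_N$ fits the characterising examples for large $N$, and is equivalent to $q$. ∎

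## C Proofs for Section 5

Call a linearisation of $q^\pi_N$ *uniform* if the comparison of two time terms depends only on the underlying terms of $q$ and the relative order of their indices. Call it *bad* if it does not entail $q$ wrt $\mathcal O$. Let $K=4n$, so $K\ge8$.

**Lemma 8.** *We have $q^\pi_N\not\models_{\mathcal O}q$ for all $N$ iff $q^\pi_K$ has a uniform bad linearisation. In that case, the same comparisons define a uniform bad linearisation of $q^\pi_N$ for every $N\ge K$.*

*Proof.* ($\Rightarrow$) By Lemma 1(i), $q^\pi_N$ has a bad linearisation for every $N$. Colour each four-element set of indices by the preorder induced on the terms with indices in that set, renumbered $1,\dots,4$. The number of colours does not depend on $N$. For large $N$, Ramsey's theorem gives a monochromatic set of $K+4$ indices.

Restrict the linearisation to the first $K$ of them. Two terms involve at most four indices, and we can pad these to four using the last ones. So the restriction is uniform. It maps homomorphically to the original linearisation, and so is bad.

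($\Leftarrow$) For $N\ge K$, compare the terms of $q^\pi_N$ by the same rule. Any $K$ indices then induce a copy of the given linearisation. Three terms involve at most six indices, so the rule defines a total preorder. It satisfies the order atoms and has $0$ as a least element.

If this linearisation were not bad, then by (c3) this would be witnessed by at most $n$ facts and $n$ time points. Each involves at most two indices. The witness would therefore lie in a copy of the given bad linearisation, a contradiction. ∎

**Proof of Theorem 3.** *Upper bound.* To show instability, guess $\pi$ and a linearisation $\mathcal L$ of $q^\pi_K$. Both have polynomial size, and uniformity can be checked in polynomial time. Deciding $\mathcal O,\mathcal L\models q$ is in NP: guess the values of the time variables, take a copy of $\mathcal O$ for each time point, and use that CQ answering in $\textit{DL-Lite}_{\mathcal H}$ is in NP (Calvanese et al. 2007). So instability is in $\Sigma^p_2$. Theorem 1 gives the other two upper bounds.

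*Computability.* For stable $q$, a suitable $N$ can be found by search, using Lemma 1(i). The model $\mathcal M$ can also be found by search. The bounds in Lemmas 5 and 7 are computable, and hence so are the dual and the examples in the proof of Theorem 2.

*Lower bound.* Consider sentences $\forall z_1\dots z_r\,\exists\bar z\,\varphi$ with $r\ge1$, where $\varphi$ is a conjunction of clauses "exactly one of these three variables is true". Deciding their truth is $\Pi^p_2$-hard, because every 3-clause is definable by such clauses with auxiliary existential variables.

For each variable $z$, add a clause $(z,z',z^*)$, where $z'$ is a fresh existential variable and $z^*$ is one shared fresh existential variable. This preserves truth and connects all variables through clauses.

Let $q_1$ have the object variables $y,c_1,c_2,c_3$ and the following atoms:

- $R_l(c_l,y,0)$ and $R_l(c_m,x,0)$, for distinct $l,m\in\{1,2,3\}$;
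- $A_i(y,u_i)$, $u_i<u_i'$ and $B_i(x,u_i')$, for $i\le r$;
- $A_i(x,v_i)$, $v_i<v_i'$ and $B_i(y,v_i')$, for $i\le r$.

Here $y$ represents true and $x$ represents false. Let $q_2$ have the variables of $\varphi$ as object variables and the following atoms:

- $R_1(d,z,0)$, $R_2(d,z',0)$ and $R_3(d,z'',0)$, with a fresh $d$, for each clause $(z,z',z'')$;
- $A_i(z_i,s_i)$, $s_i<t_i$ and $B_i(z_i,t_i)$, for $i\le r$.

The query $q=q_1\wedge q_2$ is satisfiable, strict and loose. By Theorem 1, the three problems coincide on it.

Suppose the sentence is true. In any match of $q_1$, linearity gives $u_i<v_i'$ or $v_i<u_i'$ for each $i$. In the first case, we can send $z_i$ to the image of $y$. In the second, we can send it to $a$. Extend this truth assignment to one satisfying $\varphi$. Send each $d$ to the image of $c_m$, where $m$ is the true position of its clause. This is a match of $q_2$, so $q\equiv_\emptyset q_1$. The query $q_1$ is loose and its incidence graph is a forest. By Corollary 1 and Theorem 1, $q$ is characterisable.

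Suppose the sentence is false, and take an assignment to $z_1,\dots,z_r$ with no satisfying extension. Choose a linearisation $\mathcal L$ of $q_1$ with $u_i<u_i'<v_i<v_i'$ if $z_i$ is true, and $v_i<v_i'<u_i<u_i'$ otherwise. A match of $q_2$ in $\mathcal L$ would give a satisfying extension, so there is none.

Add to $\mathcal L$ a total of $N$ copies of the relational atoms of $q_2$, on fresh disjoint sets of objects. Place all time variables of the $j$th copy at the $j$th of $N$ new time points. No copy has a match of $q_2$, since its $A_i$- and $B_i$-facts are simultaneous. As $q_2$ is connected by role atoms, the whole instance is $q_2$-free.

Now let $V$ consist of the variables of $q_2$, and give label $1$ exactly to the right ends of its order atoms. The instance has a match of $q^\pi_N$. So $q$ is not stable. ∎

## D Proofs for Section 6

**Proof of Theorem 4.** Call a linearisation *injective* if it identifies no time terms.

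*Necessity.* By Lemma 2(ii), it suffices to refute stability.

Suppose the relational graph has a cycle through a variable $v$. Let $V=\{v\}$, and give label $1$ only to one occurrence of $v$ on the cycle. Since $q^\pi_N$ is strict and satisfiable, it has an injective linearisation. As predicates are not repeated, a match of $q$ there would send each relational atom $\alpha$ to some $\alpha_{ij}$. Following the cycle as in Claim 1 of Lemma 6 gives a contradiction.

Suppose there is a coherent tour. Call a zone *descending* if it contains a backward atom of the tour, and *ascending* otherwise. Define an order labelling by giving the atoms inside ascending zones the labels $(0,1)$, those inside descending zones $(1,0)$, and all other occurrences $0$. Order the time variables of $q^\pi_N$, after $0$, as follows:

1. by zone, in a topological order;
2. within a zone, by index, ascending or descending as the zone prescribes;
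3. for equal indices, by the reverse of a topological order of the order atoms of $q$.

This is an injective linearisation. A match of $q$ in it must choose one index for each piece. For an atom $s<t$ inside a zone, $s_i<t_j$ holds only if $i<j$ when the zone is ascending, and only if $i>j$ when it is descending. So the chosen index strictly increases at every step of the tour, which is impossible.

*Sufficiency.* Assume the relational graph is a forest and there is no coherent tour. We first verify the hypothesis of Lemma 5. Suppose it fails for all $N$ for some order labelling. Take the uniform comparisons from Lemma 8 and extend them to all integer indices. Since the linearisations are bad, no choice of one index per piece satisfies all order atoms of $q$.

For each time variable $v$, the sequence $(v_i)$ is increasing, decreasing or constant. We use the following observation.

$(*)$ *Unless $v$ and $w$ both increase or both decrease, the comparison of $v_i$ with $w_j$ does not depend on $i$ and $j$.*

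Indeed, its outcome is then monotone in the same direction in $i$ and in $j$, and is invariant under shifting both.

Each atom $s<t$ holds for some pair of indices. Call it *critical* if it fails for another pair. By $(*)$, the ends of a critical atom both increase or both decrease. If they increase, then $s_i<t_j$ for all $i<j$, and we traverse the atom forwards. If they decrease, then $s_i<t_j$ for all $i>j$, and we traverse it backwards.

If these traversals formed no tour, we could number the pieces increasingly along them and thereby satisfy all order atoms. So they form a tour. For every arc $v\to w$ of the digraph defining its zones, $v_i\le w_j$ holds for some $i,j$. By shifting, for each $i$ it holds for some $j$. If an increasing $v$ and a decreasing $w$ shared a zone, we would therefore have $v_i\le w_j\le v_{i'}$ for suitable indices. By $(*)$, all the $v_i$ would be equal, which is impossible. So the tour is coherent, contrary to our assumption.

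Lemma 5 therefore applies. Given a frame, consider each assignment of slots to the time variables of $q$ that satisfies the order atoms. It turns the relational atoms of $q$ into an acyclic template, with the variables in sharp slots replaced by the sharp points. A template over this frame has a match of $q$ iff one of these finitely many templates maps to it. Lemma 7 now gives a dual, and Theorem 2(ii) gives a characterisation within $\mathrm{TCQ}^<$.

*The class TCQ.* For strict loose queries, the two kinds of characterisability coincide by Theorem 1. Suppose a time variable $t$ occurs in two relational atoms $\alpha$ and $\beta$. Replace it in $\alpha$ by a fresh $t'$ and add $t\le t'\wedge t'\le t$. For this equivalent query, take the order labelling that gives label $1$ only to $t$ in $t'\le t$.

Each of its weakenings has an injective linearisation: order the variables by index and then topologically, with $t'$ directly after $t$. In this linearisation, the predicates of $\alpha$ and $\beta$ never hold at the same time. So the query is not stable, and Lemma 2(ii) applies. ∎

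**Proof of Theorem 5.** Let $w=2k$, $r=w+1$ and $L=(r+1)w$. Write $s\ll_d t$ for a chain of $d$ strict atoms from $s$ to $t$ through fresh variables. It expresses $t\ge s+d$. Define
$$q=B(x,u)\wedge\bigwedge_{1\le i\le r}\big(0\ll_{iw}t_i\ \wedge\ t_i\ll_{L-iw}u\big)\wedge\bigwedge_{1\le i<j\le r}\big(A(y_{ij},t_i)\wedge A(y_{ij},t_j)\big).$$

*Characterisability.* Let $\mathcal I$ be $q$-free. Let $e$ be the last time with $B(a,e)$, or $0$ if there is none. There is no $A$-fact at a time in $[L,e-L]$. Otherwise we could send all $t_i$ to that time and all $y_{ij}$ to one object.

Let $Z$ consist of the time points in $[0,L]\cup[e-L,e]$. Collapse $\mathcal I[Z]$, and identify any two objects other than $a$ that have the same $A$-facts on $Z$. The result $\mathcal T$ has bounded size, and $\mathcal I\to\mathcal T$.

Suppose $h$ is a match of $q$ in $\mathcal T$. Then $B(a,e)$ holds, and the slot of $h(u)$ is not after $e$. Each $h(t_i)$ carries an $A$-fact, and so is a sharp point $\ell_i\le e$. We have $\ell_i\ge iw$, because either $\ell_i>L$ or the chain from $0$ uses only sharp points. In the same way, $e-\ell_i\ge L-iw$. Choosing a representative of each $h(y_{ij})$ gives a match in $\mathcal I$, a contradiction.

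So $q$ has a dual consisting of collapsed templates, and Theorem 2(ii) applies.

*Treewidth.* Consider three instances.

- $\mathcal D_1$ has timeline $[0,L]$, the fact $B(a,L)$, and objects $b_{ij}$ satisfying $A$ at $iw$ and $jw$, for $1\le i<j\le r$.
- $\mathcal D_2$ has timeline $[0,2L]$ and the facts $A(b,L)$ and $B(a,2L)$.
- $\mathcal D$ has timeline $[0,L+w-1]$ and the fact $B(a,L+w-1)$. For $1\le i<j\le r$ and distinct $c,c'\in[0,w-1]$, it has an object $b_{ij}^{cc'}$ satisfying $A$ at $iw+c$ and $jw+c'$.

The first two satisfy $q$. A match in $\mathcal D$ would send each $t_i$ to $iw+c_i$, with pairwise distinct $c_i\in[0,w-1]$. Since $r>w$, there is none. It suffices to show that every $p$ of treewidth less than $k$ with matches $g_1$ in $\mathcal D_1$ and $g_2$ in $\mathcal D_2$ has a match in $\mathcal D$.

For a variable $v$ of $p$, let $W(v)=\{i\}$ if $g_1(v)$ is the time point $iw$ with $1\le i\le r$. Let $W(v)=\{i,j\}$ if $g_1(v)=b_{ij}$, and $W(v)=\emptyset$ otherwise.

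Take a tree decomposition with bags of size at most $k$. The union of the $W(v)$ over a bag has at most $w$ elements. Working from the root, choose for each bag an injection of this union into $[0,w-1]$ that agrees with the parent's injection where both are defined. This gives well-defined values $c_v(i)$ for $i\in W(v)$, and variables in a common bag agree on them.

If $g_1(y)=b_{ij}$, let $h(y)=b_{ij}^{c_y(i)c_y(j)}$. Send all other object variables to $a$. For time terms, let
$$h(v)=\begin{cases}g_1(v)&\text{if } g_2(v)<L,\\ g_1(v)+w-1&\text{if } g_2(v)>L,\\ iw+c_v(i)&\text{if } g_2(v)=L\text{ and }W(v)=\{i\},\\ w\lceil g_1(v)/w\rceil&\text{otherwise.}\end{cases}$$
Then $h(0)=0$, and $0\le h(v)-g_1(v)\le w-1$ for all time terms $v$. The $A$-atoms hold because their time terms have $g_2$-value $L$. The $B$-atoms hold because their time terms have $g_1$-value $L$ and $g_2$-value $2L$.

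Consider an order atom from $s$ to $t$. If $g_2(s)<L$ or $g_2(t)>L$, then $h(s)-g_1(s)\le h(t)-g_1(t)$, so the atom holds. Otherwise $g_2(s)=g_2(t)=L$, and the atom is $s\le t$. If $g_1(s)=g_1(t)$, then $h(s)=h(t)$, because $s$ and $t$ share a bag. If $g_1(s)<g_1(t)$, then $h(s)\le w\lceil g_1(t)/w\rceil\le h(t)$. Hence $h$ is a match of $p$ in $\mathcal D$. ∎
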